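# Efficiency with a Random Number of Decisions: A Sharp Threshold for Lag Effects in Stochastic Service Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision made for one job in a service system can change the outcomes of later jobs, and also how many later jobs there are. David, Cochran and Zayas-Cabán (2023) defined a lag effect to measure this sequential bias and derived its efficient score when the number $K$ of jobs in a panel is random. Their asymptotic theory needs moments of $K$, and their estimator is in general inefficient. In the model of their efficiency theorem, we determine exactly which distributions of $K$ allow efficient estimation. We prove an information bound that holds for every almost surely finite $K$. If $x\mapsto E[\min(K,x)]$ is slowly varying, which permits an infinite mean, a doubly robust estimator with nonparametric nuisance fits attains the bound. For every other distribution of $K$, we build a one-parameter system in which no estimator attains it uniformly. We also give confidence regions with asymptotically exact coverage for all distributions of $K$. A critically loaded queue illustrates the results.

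## 1 Introduction

Data from service systems often come in independent panels, such as days, shifts or busy periods. Within a panel, one decision-maker handles a random number $K$ of jobs in turn, and the decision for one job may affect the jobs that follow. David et al. (2023) modeled this situation with a marked point process and introduced a *lag effect* to quantify the influence. Their Theorem 4 gives the efficient score for a linear model of the fully conditional lag effect.

That theory treats each panel as one observation, so panels must be short. It assumes $E[K]<\infty$. Its condition for asymptotic normality forces $E[K^2]<\infty$ when the working model has an intercept and the weights are bounded below. Congested systems need not meet these requirements. For example, the number of jobs in a busy period of a critically loaded queue has infinite mean.

Long panels raise two issues. First, a panel can carry infinite expected information, so the usual variance bound is zero and says nothing. Second, a few panels can hold a fixed share of all jobs. Their lengths and contents depend on their own earlier outcomes, and this feedback does not average out.

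We resolve both issues under uniform positivity, moment and non-degeneracy conditions on individual jobs. Our main result, Theorem 5, is that

> efficient estimation is possible in all systems with a given distribution of $K$ if and only if $E[\min(K,x)]$ is slowly varying in $x$.

For a regularly varying tail $P(K>x)\approx x^{-a}$, the condition is $a\ge1$, but the theorem assumes no regularity of the tail. Efficiency is measured against an information bound that we prove for every distribution of $K$. The negative half applies to all estimators, including those that know everything about the system except its lag effect. Beyond the threshold, we still obtain double robustness and confidence regions with asymptotically exact coverage.

Section 2 reviews related work, and Section 3 describes the model. Section 4 presents the estimator and the theorems. Section 5 works through a queueing example, and Section 6 concludes. Longer proofs are in the Appendix.

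## 2 Literature Review

### 2.1 Lag Effects and Excursion Effects

Lag effects descend from structural nested mean models (Robins 1994) and causal excursion effects (Boruvka et al. 2018, Qian et al. 2021). For excursion effects, Shi and Dempsey (2025) give doubly robust inference with machine-learned nuisances, and Cheng et al. (2026) attain an efficiency bound derived under working assumptions. Both take the number of decisions to be deterministic. In dynamic choice models, van der Laan et al. (2025) allow unequal trajectory lengths through an influence function normalized by the mean length.

Our estimating function is the augmented inverse probability weighted one of Robins et al. (1994), with a product condition as in Chernozhukov et al. (2018). We fit nuisances on past observations only, as Luedtke and van der Laan (2016) do.

### 2.2 Large Clusters

Chiang et al. (2023) characterize when the conventional cluster-robust $t$-statistic is asymptotically normal, assuming a finite mean cluster size and a stable domain of attraction. Yomakou et al. (2026) extend their reweighting remedy to Z-estimators. These papers allow arbitrary dependence within clusters and study the validity of particular procedures. We use the sequential structure of a panel and ask what any procedure can achieve. Our tail condition is classical: it characterizes relative stability of positive sums (Feller 1971) and negligibility of the largest summand (O'Brien 1980).

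### 2.3 Adaptively Collected Data

Stability of the realized information gives asymptotic normality (Lai and Wei 1982) and semiparametric efficiency (Shen et al. 2026). Without stability, Wald statistics can be non-normal (Zhang et al. 2020), and specially built adaptive designs force a loss of precision (Khamaru et al. 2021). In some null recurrent models, efficiency survives through mixed normality (Höpfner and Kutoyants 2003). We are not aware of an earlier condition on panel lengths that is necessary and sufficient for an efficient estimator to exist.

Our confidence regions borrow three devices: stopping at a prescribed information level (Lai and Siegmund 1983), predictable weights (Hadad et al. 2021, Lin et al. 2023), and filling unused variance with auxiliary noise (Ying et al. 2023).

## 3 Causal Framework

### 3.1 Notation

- An apostrophe denotes transpose, $\mathbb I$ is the identity matrix, and $\preceq$ is the positive semidefinite order.
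- Limit statements are uniform over a class $\mathcal P$ of panel distributions, meaning that they hold along every sequence $P_n\in\mathcal P$. The class may be a single distribution.
- The positive constants $c,C$ are common to $\mathcal P$ and may change between lines.
- We write $x_h=\bar o(g_h)$ if $\sup_{h\ge m}\|x_h\|/g_h\to0$ in probability as $m\to\infty$. For a single distribution, this is almost sure convergence.

### 3.2 Setting

We adopt the causal model of David et al. (2023). Job $k$ has a time $T_k$, characteristics $X_k$, a decision $A_k\in\{0,1\}$ and an outcome $Y_k$, generated in that order by Markov kernels. The kernels of $A_k$ and $Y_k$ may depend on all earlier marks but not on the times. A panel ends after an almost surely finite number $K$ of jobs. We observe the marks of $n$ independent, identically distributed panels.

Fix a lag $\ell\ge1$. Jobs $k$ and $k+\ell$ form a *pair*, and a panel contains $L=K-\ell$ pairs. We take $L\ge1$. Panels without a pair can be discarded, which changes none of the conditional distributions below.

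### 3.3 Lag Effect

Let $R_k$ consist of all marks preceding $Y_{k+\ell}$ except $A_k$. It determines whether $k\le L$. On that event, let $\rho=P(A_k=1\mid R_k)$. Let $\mu_a$ and $v_a$ be the mean and variance of $Y_{k+\ell}$ given $R_k$ and $A_k=a$. These are functions of $(k,R_k)$.

David et al. identify the lag effect with $\mu_1-\mu_0$. The model $\mathcal M$ of their Theorem 4 is

$$\mu_1-\mu_0=f(R_k)'\beta\qquad\text{for all }k,$$

where $f$ is known and $\beta\in\mathbb R^d$. Put

$$\sigma=(1-\rho)v_1+\rho v_0,\qquad \omega=\frac{\rho(1-\rho)}{\sigma},\qquad \varepsilon=Y_{k+\ell}-\mu_{A_k},\qquad s=\frac{f(R_k)(A_k-\rho)\,\varepsilon}{\sigma}.$$

Their efficient score is the sum of $s$ over the pairs of a panel. Direct calculation gives $E[ss'\mid R_k]=\omega ff'$.

### 3.4 Pooling the Panels

List the pairs of an infinite sequence of panels in order, and index them by $t=1,2,\dots$. For the $t$-th pair, write $R_t,A_t,Y_t$ for its $R_k,A_k,Y_{k+\ell}$, and similarly $f_t,\rho_t,s_t$ and so on. Let $N_m$ count the pairs in the first $m$ panels, and set $N=N_n$. Define

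$$S_m=\sum_{t\le N_m}s_t,\qquad Q_m=\sum_{t\le N_m}s_ts_t',\qquad I_m=\sum_{t\le N_m}\omega_tf_tf_t'.$$

We call $Q_n$ the *observed information*.

Let $\mathcal R_t$ be generated by the location of pair $t$, all earlier panels, and $R_t$. Let $\mathcal G_t$ add $A_t$, and let $\mathcal G_t^+$ further add $Y_t$. Whether pair $t$ is the $k$-th pair of panel $i$ is determined by the earlier panels and that panel's $R_k$. Hence

$$E[A_t\mid\mathcal R_t]=\rho_t,\qquad E[\varepsilon_t\mid\mathcal G_t]=0,\qquad \{t\le N_m\}\in\mathcal R_t,\qquad \mathcal G_t^+\subseteq\mathcal G_{t+1}\cap\mathcal R_{t+\ell+1}.\tag{1}$$

The $\mathcal R_t$ need not increase, because $R_t$ contains later decisions. They do increase along each residue class modulo $\ell+1$.

**Assumption 1 (Moments and positivity).** We have $\|f_t\|\le C$, $\rho_t\in[c,1-c]$, $E[\varepsilon_t^2\mid\mathcal G_t]\ge c$ and $E[\varepsilon_t^4\mid\mathcal G_t]\le C$.

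**Assumption 2 (Non-degeneracy).** The probability that $\sum_{t\le h}f_tf_t'\succeq ch\mathbb I$ for all $h\ge m$ tends to one as $m\to\infty$.

Assumption 2 is automatic when $f\equiv1$. For a single distribution with $E[K]<\infty$, the strong law shows that it only asks for a nonsingular expected information.

### 3.5 The Number of Jobs

Define the truncated mean and the *tail ratio*

$$\nu(x)=E[L\wedge x],\qquad \Lambda=\limsup_{x\to\infty}\ \sup_{P\in\mathcal P}\frac{xP(L>x)}{\nu(x)}\in[0,1].$$

We have

$$\nu(2x)-\nu(x)\le xP(L>x)\le2\{\nu(x)-\nu(x/2)\}.$$

So for a fixed distribution of $L$, $\Lambda=0$ exactly when $\nu$ is slowly varying. This includes every distribution with a finite mean. By Karamata's theorem, a regularly varying tail of index $-a$ has $\Lambda=\max(1-a,0)$.

Since $\nu(x)/x$ decreases continuously to zero, there is $b_n\ge n$ with $n\nu(b_n)=b_n$.

**Lemma 1 (Panel sizes).** *Suppose Assumptions 1 and 2 hold, and let $m=m_n\le n$ be deterministic.*

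*(a) If $\Lambda<1$ and $m\ge n/3$, then $N_m/b_n$ and $b_n/N_m$ are $O_P(1)$.*

*(b) If $\Lambda=0$, there are deterministic matrices $B_n$, with $cb_n\mathbb I\preceq B_n\preceq Cb_n\mathbb I$ for large $n$, such that*

$$N_m=(m/n)b_n+o_P(b_n),\qquad I_m=(m/n)B_n+o_P(b_n).$$

The proof is in Appendix A.

## 4 Estimation

### 4.1 Estimating Equation

Let $\hat\rho_t,\hat\mu_{0t},\hat\mu_{1t},\hat\omega_t$ be $\mathcal R_t$-measurable statistics. For example, they may be trained on pairs $1,\dots,t-\ell-1$ and evaluated at $R_t$. Define

$$\psi_t(b)=\hat\omega_tf_t\left\{\hat\mu_{1t}-\hat\mu_{0t}+\frac{A_t-\hat\rho_t}{\hat\rho_t(1-\hat\rho_t)}(Y_t-\hat\mu_{A_t,t})-f_t'b\right\},\qquad \hat I_m=\sum_{t\le N_m}\hat\omega_tf_tf_t'.$$

The estimator $\hat\beta_n$ solves $\sum_{t\le N}\psi_t(b)=0$, so that

$$\hat\beta_n-\beta=\hat I_n^{-1}\sum_{t\le N}\psi_t(\beta).\tag{2}$$

Every matrix that we invert is nonsingular with probability tending to one. Our procedures may be defined arbitrarily otherwise.

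### 4.2 Estimating Procedure

Write $\delta_t=|\hat\rho_t-\rho_t|$ and $\gamma_t=|\hat\mu_{0t}-\mu_{0t}|+|\hat\mu_{1t}-\mu_{1t}|$.

**Assumption 3 (Nuisance fits).**

(a) We have $\hat\rho_t\in[c,1-c]$, $\hat\omega_t\in[c,C]$ and $\gamma_t\le C$.

(b) We have $\sum_{t\le h}\{\delta_t^2+\gamma_t^2+(\hat\omega_t-\omega_t)^2\}=\bar o(h)$ and $\sum_{t\le h}\delta_t\gamma_t=\bar o(\sqrt h)$.

We call a class $\mathcal P$, together with a choice of fits, *admissible* if Assumptions 1–3 hold.

A long panel may visit states that no other panel reaches, which is why we let the fits learn within a panel. Such fits exist without stationarity or mixing.

**Proposition 1 (Existence of fits).** *Suppose Assumption 1 holds and outcomes lie in $[0,1]$. Suppose that $\rho$, the $\mu_a$, and the $v_a+\mu_a^2$ belong to known classes of functions of $(k,R_k)$. Let their supremum-norm metric entropies at radius $\epsilon$ be at most $C\epsilon^{-p_1}$, $C\epsilon^{-p_2}$ and $C\epsilon^{-p_3}$, respectively, with $p_i>0$ and $p_1p_2<4$. Then there are fits that satisfy Assumption 3 for all distributions of $K$.*

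Appendix B gives the construction. The next lemma, proved in Appendix A, describes the effect of fitting.

**Lemma 2 (Expansion).** *Under Assumptions 1 and 3(a), $\psi_t(\beta)=s_t+u_t+r_t$, where*

$$\|r_t\|\le C\delta_t\gamma_t,\qquad E[u_t\mid\mathcal R_t]=0,\qquad E[\|u_t\|^2\mid\mathcal R_t]\le C\{\delta_t^2+\gamma_t^2+(\hat\omega_t-\omega_t)^2\},$$

*and $\sum_{t\le h}(s_t+u_t)=\bar o(\sqrt h\log h)$. If Assumption 3(b) also holds, then the sums over $t\le h$ of $s_ts_t'$, $E[s_ts_t'\mid\mathcal G_t]$, $\omega_tf_tf_t'$ and $\hat\omega_tf_tf_t'$ differ from one another by $\bar o(h)$.*

### 4.3 Consistency and Asymptotic Normality

**Theorem 1 (Consistency).** *In every admissible class, $\hat\beta_n-\beta=o_P(N^{-1/2}\log N)$. If $\Lambda<1$, then*

$$\hat\beta_n-\beta=I_n^{-1}S_n+o_P(N^{-1/2})=O_P(N^{-1/2}).$$

**Proof.** Since $N\ge n$, Assumption 2 gives $\|\hat I_n^{-1}\|\le C/N$ with probability tending to one. Equation (2) and Lemma 2 then give

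$$\|\hat\beta_n-\beta\|\le\frac CN\sum_{t\le N}\delta_t\gamma_t+o_P(N^{-1/2}\log N),\tag{3}$$

which proves the first claim.

If $\Lambda<1$, then $N$ is of order $b_n$ by Lemma 1(a). Apply the maximal inequality of Lemma A(a), in Appendix A, up to a large multiple of $b_n$. It gives $S_n=O_P(\sqrt{b_n})$ and $\sum_{t\le N}u_t=o_P(\sqrt{b_n})$. Also, $\sum_{t\le N}r_t=o_P(\sqrt N)$ and $\hat I_n-I_n=o_P(N)$. Substitute these into (2). ∎

**Theorem 2 (Asymptotic normality).** *In every admissible class with $\Lambda=0$,*

$$Q_n^{1/2}(\hat\beta_n-\beta)\Rightarrow\mathcal N(0,\mathbb I).$$

*The same holds with $\hat I_n$ in place of $Q_n$.*

**Proof.** By (1), the variables $B_n^{-1/2}s_t1\{t\le N\}$, for $t\le2b_n$, are martingale differences. By Lemmas 1(b) and 2, $P(N>2b_n)\to0$ and their conditional covariances sum to $\mathbb I+o_P(1)$. Their fourth moments sum to $O(1/b_n)$. The martingale central limit theorem gives $B_n^{-1/2}S_n\Rightarrow\mathcal N(0,\mathbb I)$. Each of $Q_n,I_n,\hat I_n$ equals $B_n+o_P(b_n)$, so Theorem 1 completes the proof. ∎

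When $E[K]<\infty$, the limiting covariance of $\sqrt n(\hat\beta_n-\beta)$ is the inverse covariance of the efficient score of David et al. When $P(K>x)\sim1/x$, the theorem gives a normal limit at the faster rate $\sqrt{n\log n}$.

### 4.4 Double Robustness

**Theorem 3 (Double robustness).** *Suppose Assumptions 1, 2 and 3(a) hold. If either $\sum_{t\le h}\delta_t^2=\bar o(h)$ or $\sum_{t\le h}\gamma_t^2=\bar o(h)$, then $\hat\beta_n-\beta=o_P(1)$, whatever the distribution of $K$.*

**Proof.** Inequality (3) did not use Assumption 3(b). Apply the Cauchy–Schwarz inequality to its first term, and recall that $\delta_t$ and $\gamma_t$ are bounded. ∎

### 4.5 Semiparametric Efficiency

To discuss efficiency when the expected information is infinite, we need a bound stated in terms of the observed information.

**Theorem 4 (Information bound).** *Let $P\in\mathcal M$ have parameter $\beta$ and satisfy Assumptions 1 and 2. Compute $Q_n$ from the scores of $P$. For large $n$ there are distributions $P_{n,\theta}\in\mathcal M$ with parameters $\beta+\theta$, for $\|\theta\|\le n^{-1/3}$, that have the following properties.*

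*(a) The total variation distance between $n$ panels from $P_{n,0}$ and $n$ panels from $P$ tends to zero.*

*(b) For every sequence of estimators $\tilde\beta_n$ and every $x>0$,*

$$\limsup_n\ \inf_\theta\ P_{n,\theta}\big(\|Q_n^{1/2}(\tilde\beta_n-\beta-\theta)\|^2\le x\big)\le P(\chi_d^2\le x).$$

*(c) If $\Lambda=0$, the submodel is locally asymptotically normal in $h=B_n^{1/2}\theta$, with central sequence $B_n^{-1/2}S_n$ and information $\mathbb I$. If Assumption 3 holds at $P$, then $\hat\beta_n$ is regular along this submodel and attains the convolution bound.*

The proof is in Appendix C. Part (b) makes the standard normal limit the benchmark for every distribution of $K$. Our main theorem says when the benchmark can be met.

**Theorem 5 (Efficiency threshold).** *Let $F$ be any distribution on the positive integers, with tail ratio $\Lambda$. The following are equivalent.*

*(i) The truncated mean of $F$ is slowly varying, that is, $\Lambda=0$.*

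*(ii) In every admissible class with $L\sim F$, $Q_n^{1/2}(\hat\beta_n-\beta)\Rightarrow\mathcal N(0,\mathbb I)$ uniformly.*

*(iii) In every such class, some estimator, which may depend on the class, has this property.*

*Moreover, if $\Lambda>0$, there is an admissible family $\{P_\beta:0\le\beta\le2\pi\}$, with $f\equiv1$ and $L\sim F$ under every $\beta$, such that*

$$\liminf_n\ \sup_{\tilde\beta_n}\ \inf_\beta\ E_\beta\exp\{-Q_n(\tilde\beta_n-\beta)^2/2\}\le2^{-1/2}-c_*\Lambda^2.\tag{4}$$

*Here $c_*>0$ is an absolute constant, and $2^{-1/2}$ is the value for a standard normal error.*

The proof is in Appendix D. When $\Lambda>0$, a single panel holds at least half the data with non-vanishing probability along a subsequence. We let the noise level late in such a panel react to its early outcomes. The panel's length may be spread over many orders of magnitude, so the proof needs a prior that is unfavorable at all scales at once. A Riesz product (Zygmund 2002, Chapter V) provides one.

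### 4.6 Confidence Regions

Valid inference remains possible beyond the threshold. We use earlier panels to set an information budget for later ones.

Let $J=\lfloor\frac12\log_2n\rfloor$, $n_j=\lfloor n/2^j\rfloor$, $\tau_j=N_{n_j}$ and $\Gamma_j=\hat I_{n_j}$. For $1\le j\le J$, block $j$ consists of the pairs $\tau_j<t\le\tau_{j-1}$. Let $\mathcal T_j$ be the longest initial stretch of block $j$ satisfying

$$|\mathcal T_j|\le\tau_j,\qquad V_j:=\sum_{t\in\mathcal T_j}\hat\omega_tf_tf_t'\preceq\Gamma_j.$$

For $j\ge2$, put $W_j=2^{-j/2}\Gamma_j^{-1/2}$. Take a polar decomposition $(\sum_{j\ge2}W_jV_j)\Gamma_1^{-1/2}=OU$, with $O$ orthogonal and $U\succeq0$, and put $W_1=2^{-1/2}O\Gamma_1^{-1/2}$. This rotation keeps the last block from canceling the earlier ones.

The matrix $D=\mathbb I-\sum_jW_jV_jW_j'$ is positive semidefinite. Draw $\xi\sim\mathcal N(0,\mathbb I)$ independently of the data, and set

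$$\Psi_n(b)=\sum_{j=1}^JW_j\sum_{t\in\mathcal T_j}\psi_t(b)+D^{1/2}\xi,$$

$$\mathcal C_n=\big\{b:\ \|\Psi_n(b)\|^2\le\chi^2_{d,1-\alpha},\ \ \|b-\hat\beta_n\|\le N^{-1/2}\log N\big\}.$$

**Theorem 6 (Coverage for any number of jobs).** *In every admissible class:*

*(a) $\Psi_n(\beta)\Rightarrow\mathcal N(0,\mathbb I)$ and $P(\beta\in\mathcal C_n)\to1-\alpha$.*

*(b) If $\Lambda<1$, the diameter of $\mathcal C_n$ is $O_P(N^{-1/2})$.*

*(c) If $\Lambda=0$, then $D=o_P(1)$. For every $\epsilon>0$, with probability tending to one, $\mathcal C_n$ lies between the Wald ellipsoids $\{b:\|\hat I_n^{1/2}(b-\hat\beta_n)\|^2\le\chi^2_{d,1-\alpha}\pm\epsilon\}$.*

The proof is in Appendix E. The construction needs no knowledge of $\Lambda$. If $\xi$ is omitted, the asymptotic non-coverage is at most $2\alpha$, because adding symmetric noise preserves or increases a norm with probability at least one half.

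## 5 Case Study

Consider a single server who takes jobs in order of arrival from a Poisson stream of rate one. Panels are busy periods, $Y_k$ is the service time, and $\ell=1$. Decisions are fair coin flips. Given the past, $Y_{k+1}$ is exponential with mean $1+\beta(A_k-\frac12)$, where $0<\beta<2$. The first service of a busy period is generated in the same way from an unrecorded coin.

The load is one, and $K$ is the first descending ladder epoch of a centered random walk with finite variance. Hence $P(K>x)\sim cx^{-1/2}$ (Feller 1971, Sections XII.7 and XVIII.5), so $E[K]=\infty$ and $\Lambda=1/2$. Assumptions 1–3 hold with $f\equiv1$, $\hat\rho_t=1/2$, and clipped running means and variances.

We compute the limit of the Wald statistic. Join all busy periods into one random walk, whose increments are service time minus the following interarrival time. Here $\sigma=1+\beta^2/4$, and an increment has variance $2\sigma$. The variable $(A-\frac12)\varepsilon$ has variance $\sigma/4$ and covariance $\beta/2$ with the increment. Their correlation is therefore

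$$\kappa=\frac{\beta}{\sqrt2\,(1+\beta^2/4)}.$$

The sample ends at a new minimum of the walk. That minimum is minus the total idle time, which is $-(c+o_P(1))n$. First jobs number $O_P(n)$ and would contribute only $O_P(\sqrt n)$ to the score.

By Donsker's theorem, $N/n^2$ converges in distribution to the time $\tau$ at which a standard Brownian motion $B_1$ first hits a fixed negative level. Jointly, $S_n/(n\sqrt\omega)$ converges to $\kappa B_1(\tau)+\sqrt{1-\kappa^2}\,B_2(\tau)$, where $B_2$ is an independent Brownian motion. By the reflection principle, $-B_1(\tau)/\sqrt\tau$ is half-normal. Theorem 1 now gives

$$\hat I_n^{1/2}(\hat\beta_n-\beta)\Rightarrow-\kappa|Z_1|+\sqrt{1-\kappa^2}\,Z_2,$$

with $Z_1,Z_2$ independent standard normal variables. This is the skew-normal law with density $2\phi(z)\Phi(-\kappa z/\sqrt{1-\kappa^2})$ (Azzalini 1985).

At $\beta=1$, the limit has mean about $-0.45$ and puts more than $4.5\%$ of its mass below $-1.96$. Its square happens to be $\chi_1^2$, so the symmetric 95% Wald interval has the right total coverage. However, over nine tenths of its errors fall on one side, and a nominal 2.5% one-sided test has nearly twice that size. Tests based on $\Psi_n$ have the correct size on both sides, and $\mathcal C_n$ has length $O_P(1/n)$.

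## 6 Conclusion

Moments of the number of jobs are not what governs efficient estimation of the fully conditional lag effect. The exact requirement is slow variation of the truncated mean. Double robustness and valid confidence regions require nothing of $K$ beyond finiteness.

The results have limitations. They concern the model of Theorem 4 of David et al. and do not cover marginalized lag effects. Assumption 1 imposes uniform bounds that the earlier paper does not. The impossibility result is a worst case over systems with a given distribution of $K$, and particular systems with $\Lambda>0$ can still have a normal Wald statistic. Finally, the regions of Section 4.6 depend on the order of the panels and on an auxiliary draw, and we do not claim that the logarithmic factor is sharp when $\Lambda=1$.

# Appendix

## A Proofs of the Lemmas

We use the martingale central limit theorem in the following form (Hall and Heyde 1980, Corollary 3.1). If the conditional covariances of a martingale difference array sum to $\mathbb I+o_P(1)$ and its fourth moments sum to $o(1)$, then its row sums converge to $\mathcal N(0,\mathbb I)$.

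**Lemma A (Maximal inequalities).** *Let $z_t$ be $\mathcal G_t^+$-measurable vectors with $E[z_t\mid\mathcal R_t]=0$ and $e_t:=E[\|z_t\|^2\mid\mathcal R_t]\le C$.*

*(a) For all $h,x,y>0$,*

$$P\Big(\max_{i\le h}\Big\|\sum_{t\le i}z_t\Big\|>x,\ \ \sum_{t\le h}e_t\le y\Big)\le(\ell+1)^3y/x^2.$$

*The same bound holds for the pairs after the first $m$ panels, conditionally on those panels. In that case $h,x,y$ may depend on those panels.*

*(b) $\sum_{t\le h}z_t=\bar o(\sqrt h\log h)$.*

**Proof.** By (1), the $z_t$ are martingale differences along each residue class modulo $\ell+1$. Stop each martingale just before its sum of $e_t$ exceeds $y$. Kolmogorov's inequality at level $x/(\ell+1)$ and a union bound give (a).

For (b), apply (a) with $h=2^{j+1}$, $y=Ch$ and $x=\epsilon j2^{j/2}$. The resulting bounds $C/(\epsilon j)^2$ are summable. ∎

**Proof of Lemma 1.** (a) Fix $a\in(\Lambda,1)$. For almost all large $x$, $\nu'(x)=P(L>x)\le a\nu(x)/x$. Hence $\nu(yx)\le y^a\nu(x)$ for $y\ge1$ and large $x$. It follows that

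$$P(N_m>yb_n)\le\frac{E[N_m\wedge yb_n]}{yb_n}\le\frac{n\nu(yb_n)}{yb_n}\le y^{a-1}.$$

Next, $\sum_{i\le m}\{L_i\wedge(b_n/y)\}$ has mean at least $b_ny^{-a}/3$ for large $n$. Its variance is at most $b_n/y$ times its mean. Chebyshev's inequality gives $P(N_m<b_ny^{-a}/6)\le12y^{a-1}$. Now let $y\to\infty$.

(b) For fixed $\eta\in(0,1)$,

$$nP(L>\eta b_n)=o(1)\,\frac{n\nu(\eta b_n)}{\eta b_n}=o(1).$$

So there are integers $k_n=o(b_n)$ with $nP(L>k_n)\to0$. With probability tending to one, truncating each panel at $k_n$ pairs changes nothing.

Let $B_n$ be $n$ times the expected sum of $\omega ff'$ over a truncated panel. The expected truncated count satisfies

$$b_n\{1-nP(L>k_n)\}\le n\nu(k_n)\le b_n.$$

The truncated versions of $N_m$ and of each entry of $I_m$ have variance at most $Cnk_n\nu(b_n)=o(b_n^2)$. This proves both expansions. Assumptions 1 and 2, applied with $m=n$, give the bounds on $B_n$. ∎

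**Proof of Lemma 2.** Put $r_t=E[\psi_t(\beta)\mid\mathcal R_t]$. Since $\mu_{1t}-\mu_{0t}=f_t'\beta$,

$$r_t=\hat\omega_tf_t(\hat\rho_t-\rho_t)\left\{\frac{\hat\mu_{1t}-\mu_{1t}}{\hat\rho_t}+\frac{\hat\mu_{0t}-\mu_{0t}}{1-\hat\rho_t}\right\}.$$

At the true nuisance values, $\psi_t(\beta)$ equals $s_t$. Therefore

$$\|\psi_t(\beta)-s_t\|\le C\{\gamma_t+(\delta_t+|\hat\omega_t-\omega_t|)|\varepsilon_t|\}.$$

The term $u_t$ is this difference centered given $\mathcal R_t$, which yields its bound.

Now apply Lemma A(b) to $s_t+u_t$, to $s_ts_t'-\omega_tf_tf_t'$, and to $E[s_ts_t'\mid\mathcal G_t]-\omega_tf_tf_t'$. Finally, Assumption 3(b) and the Cauchy–Schwarz inequality give $\sum_{t\le h}|\hat\omega_t-\omega_t|=\bar o(h)$. ∎

## B Proof of Existence of Fits (Proposition 1)

We use exponential weights (Cesa-Bianchi and Lugosi 2006) and convert regret to estimation error, as in Foster and Rakhlin (2020). Treat each residue class modulo $\ell+1$ separately. All sums below run over its members $t\le h$.

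Let $g$ be one of the regression functions, with response $Z_t\in\{A_t,Y_t,Y_t^2\}$. Let $\iota_t=1$ when $g=\rho$, and otherwise let $\iota_t=1\{A_t=a\}$ for the relevant $a$. For each $j\ge1$, spread prior mass $2^{-j}$ evenly over a $[0,1]$-valued $2^{-j}$-net of the class. Denote the mass of a net element $e$ by $w_e$.

Predict with the average $\hat g_t$ of the net elements, weighted in proportion to $w_e\exp\{-\frac12\sum_{\rm past}\iota(Z-e)^2\}$. This prediction is $\mathcal R_t$-measurable by (1). The map $x\mapsto e^{-(Z-x)^2/2}$ is concave on $[0,1]$, so Jensen's inequality gives

$$\sum\iota(Z-\hat g)^2\le\sum\iota(Z-e)^2+2\log(1/w_e).$$

By Hoeffding's lemma, $\exp\{2\sum\iota(Z-g)\Delta-\frac12\sum\iota\Delta^2\}$ is a supermartingale for any $\mathcal R_t$-measurable $\Delta_t$. Apply Ville's maximal inequality with $\Delta=\hat g-g$ and with each $\Delta=g-e$, and expand the squares above. With probability at least $1-2e^{-x}$, for all $h$ and $e$,

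$$\sum\iota(\hat g-g)^2\le3h\|e-g\|_\infty^2+6\log(1/w_e)+4x.$$

Since $E[\iota_t\mid\mathcal R_t]\ge c$, the process $\exp\sum(c/2-\iota)(\hat g-g)^2$ is also a supermartingale. This removes $\iota$ from the left side, at the cost of a constant factor and a further $x$. Choosing the best net gives

$$\sum(\hat g-g)^2\le C(h^{p/(2+p)}+x)\quad\text{for all }h,$$

with probability at least $1-3e^{-x}$, where $p$ is the entropy exponent.

Clip the fitted propensity and variances to their allowed ranges, and obtain $\hat\omega_t$ by substitution, which is a Lipschitz operation. The first part of Assumption 3(b) follows. The second follows from the Cauchy–Schwarz inequality, because $p_1p_2<4$ is equivalent to $p_1/(2+p_1)+p_2/(2+p_2)<1$. ∎

## C Proof of the Information Bound (Theorem 4)

The argument uses the insensitivity of posterior normality to the stopping rule, an idea found in Heyde and Johnstone (1979).

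**Step 1: Construct the submodel.** Let $M=n^{1/6}$. Conditionally on $(R_k,A_k)$, define

$$\varepsilon^*=c_+(\varepsilon^+\wedge M)-c_-(\varepsilon^-\wedge M),\qquad c_\pm=\frac{E[\varepsilon^\pm]}{E[\varepsilon^\pm\wedge M]},\qquad \tilde\varepsilon=\frac{v_{A_k}\varepsilon^*}{E[\varepsilon^*\varepsilon]}.$$

Assumption 1 and Hölder's inequality bound $E[\varepsilon^\pm]$ away from zero. The fourth-moment bound then gives, uniformly,

$$E[\tilde\varepsilon]=0,\quad E[\tilde\varepsilon\varepsilon]=v_{A_k},\quad E[(\tilde\varepsilon-\varepsilon)^2]=o(1),\quad |\tilde\varepsilon|\le(1+o(1))(|\varepsilon|\wedge M).$$

Put $\tilde s=f(A_k-\rho)\tilde\varepsilon/\sigma$. To define $P_{n,\theta}$, multiply the kernel of each $Y_{k+\ell}$ by $1+\theta'\tilde s=1+O(n^{-1/6})$. Also close the panel after job $k_n$, where $k_n\to\infty$ and $nP(K>k_n)\to0$. The closure keeps $K$ finite and proves (a).

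The tilt adds $\theta'f(a-\rho)v_a/\sigma$ to $\mu_a$. It therefore adds $f'\theta$ to $\mu_1-\mu_0$, so $P_{n,\theta}$ belongs to $\mathcal M$ with parameter $\beta+\theta$.

**Step 2: Control the likelihood.** The log-likelihood ratio is $l(\theta)=\sum_{t\le N}\log(1+\theta'\tilde s_t)$. Let $\tilde Q=\sum_{t\le N}\tilde s_t\tilde s_t'$. On the parameter ball,

$$(1-o(1))\tilde Q\preceq-\nabla^2l\preceq(1+o(1))\tilde Q,\qquad \tilde Q\preceq(1+o(1))Q_n,\tag{5}$$

where the $o(1)$ terms are deterministic.

Assumption 2 implies that $E\sum_{k\le L\wedge k_0}\omega ff'$ is nonsingular for some fixed $k_0$. The law of the first $k_0+\ell$ jobs under $P_{n,\theta}$ has density $1+o(1)$ relative to $P$. Keeping only the first $k_0$ pairs of each panel, Chebyshev's inequality gives $\tilde Q\succeq cn\mathbb I$ with probability tending to one, uniformly in $\theta$.

**Step 3: Approximate the posterior.** Give $\theta$ the uniform prior on the ball, and let $\hat\theta$ maximize $l$ there. Along a ray $\hat\theta+ru$ with $\|u\|=1$, the posterior density of $r$ is proportional to $r^{d-1}e^{-V(r)}$ on an interval starting at zero. Here $V'(0)\ge0$, so (5) gives $V'(r)\ge cnr$ on the event of Step 2. Integration by parts gives $E[rV'(r)]\le d$. Hence $\theta-\hat\theta=O_P(n^{-1/2})$ under the joint law of parameter and data.

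With probability tending to one, $\theta$ is at least $2n^{-2/5}$ from the boundary, and so $\hat\theta$ is at least $n^{-2/5}$ from it. Then $\nabla l(\hat\theta)=0$. By (5), $z=\tilde Q^{1/2}(\theta-\hat\theta)$ has posterior density proportional to $\exp\{-(1+o(1))\|z\|^2/2\}$, on a set containing a centered ball of diverging radius. This posterior converges in total variation to $\mathcal N(0,\mathbb I)$.

By (5), the event in (b) confines $z$ to a ball of squared radius $(1+o(1))x$. Among balls of a given radius, the centered one has the largest standard normal probability. The prior-averaged probability of the event is thus at most $P(\chi_d^2\le x)+o(1)$, which proves (b).

**Step 4: Treat the case $\Lambda=0$.** By (a), we may work under $P$. We have $E[\|\tilde s_t-s_t\|^2\mid\mathcal G_t]=o(1)$ uniformly, and $P(N>2b_n)\to0$. Lemma A(a) gives $\sum_{t\le N}\tilde s_t=S_n+o_P(\sqrt{b_n})$. The Cauchy–Schwarz and Markov inequalities give $\tilde Q=Q_n+o_P(b_n)$. Therefore

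$$l(B_n^{-1/2}h)=h'B_n^{-1/2}S_n-\|h\|^2/2+o_P(1).$$

The proof of Theorem 2 gives $B_n^{-1/2}S_n\Rightarrow\mathcal N(0,\mathbb I)$ without using the fits. Under Assumption 3, $B_n^{1/2}(\hat\beta_n-\beta)=B_n^{-1/2}S_n+o_P(1)$, so Le Cam's third lemma gives regularity.

By the convolution theorem (Hájek 1970), the limit law of any regular estimator in this normalization is $\mathcal N(0,\mathbb I)$ convolved with another distribution. The limit law of $\hat\beta_n$ is $\mathcal N(0,\mathbb I)$ itself. ∎

## D Proof of the Efficiency Threshold (Theorem 5)

Theorem 2 shows that (i) implies (ii), and (ii) clearly implies (iii). It remains to prove (4) when $\Lambda>0$, since (4) contradicts (iii). Constants in this section are absolute. Write $g(z)=e^{-z^2/2}$ and $\bar g=2^{-1/2}$. We fix small numbers $q\le\Lambda/4$ and $\eta\le1/2$, whose values are specified in Step 6.

**Step 1: Construct the system.** Since $\Lambda>0$, we have $E[L]=\infty$, so $N_n/n\to\infty$ almost surely. Choose $32\le x_1<y_1<x_2<y_2<\cdots$ recursively, with $p_r=P(L>x_r)$ and $n_r=\lceil q/p_r\rceil$, so that

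$$x_rp_r\ge\frac\Lambda2\nu(x_r),\qquad P(x_r<L\le y_r)\ge\frac{p_r}2,\qquad \frac{n_ry_{r-1}}{N_{n_r}}\to0\ \text{in probability}.\tag{6}$$

We work along $n=n_r$.

Each panel draws $L\sim F$ and records it in $X_1$. Let $T_k=k$, let decisions be independent fair coins, and set $Y_1=\dots=Y_\ell=0$. With independent standard normal $\zeta_k$, let

$$Y_{k+\ell}=\beta(A_k-\tfrac12)+\frac{\zeta_k}{2\sqrt{w_k}},\qquad Z_k=4(A_k-\tfrac12)Y_{k+\ell}.$$

The precision $w_k\in\{1,2\}$ is recorded in $X_{k+\ell}$. Given the past, $Z_k\sim\mathcal N(\beta,1/w_k)$.

Call a panel *reactive* if $L\in\bigcup_r(x_r,y_r]$. In other panels, $w_k\equiv1$. In a reactive panel, let $m=16^j$ be the largest power of 16 not exceeding $L/2$, and set $w_k=1$ for $k\le m$. Let $\bar Z$ be the mean of $Z_1,\dots,Z_m$, and toss a coin with heads probability $\{1+\cos(4^j\bar Z)\}/2$. For all $k>m$, set $w_k=2$ on heads and $w_k=1$ on tails.

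The decision $A_k$ affects no mark before $Y_{k+\ell}$. Hence $\rho=1/2$, $\mu_1-\mu_0=\beta$, $\omega_t=w_t$ and $s_t=w_t(Z_t-\beta)$. Assumptions 1 and 2 hold.

For Assumption 3, take $\hat\rho_t=1/2$ and $\hat\omega_t=w_t$. Let $\hat\mu_{at}$ be $a-\frac12$ times the mean of $Z_1,\dots,Z_{t-\ell-1}$ in the pooled list, with that mean clipped to $[0,2\pi]$ and an empty mean set to zero. Lemma A(b) verifies the assumption.

Write $I=I_n\in[N,2N]$ and $\bar\beta=I^{-1}\sum_{t\le N}w_tZ_t$. The likelihood is proportional to $\exp\{-I(\beta-\bar\beta)^2/2\}$. Since $Q_n/I\to1$ uniformly, it suffices to prove (4) with $I$ in place of $Q_n$.

The construction makes sense for all real $\beta$. The joint law of the panel sizes, $I$ and $\bar\beta-\beta$ is $2\pi$-periodic in $\beta$. Conditioning on the sizes gives $E_\beta(\bar\beta-\beta)^2\le2/n$.

**Step 2: Choose the prior.** Take $M$ with $16^M\ge y_r$, and let

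$$\varpi(\beta)=\prod_{j=1}^M\{1+\eta\cos(4^j\beta)\}.$$

An integer has at most one representation $\sum_je_j4^j$ with $e_j\in\{-1,0,1\}$. Thus $\varpi$ has mean one over a period, and

$$\frac1{2\pi}\int_0^{2\pi}\varpi(\beta)\cos(4^j\beta)\,d\beta=\frac\eta2\,1\{j\le M\},\qquad j\ge1.\tag{7}$$

Consider the measure $(2\pi)^{-1}\varpi(\beta)\,d\beta\,dP_\beta^n$ on real $\beta$ and the data. Let $\Pi$ be its restriction to $\{\beta\in[0,2\pi)\}$, and let $\Pi^*$ be its restriction to $\{\bar\beta\in[0,2\pi)\}$. Summing over translates by $2\pi$ shows that the sizes, $I$ and $\bar\beta-\beta$ have the same joint law under $\Pi$ and $\Pi^*$. In particular, both are probability measures.

The product of the factors of $\varpi$ with index at least $j$ has period $2\pi4^{-j}$ and mean one. So an interval of that length has prior mass at most $(3/8)^j$, whatever $M$ is. Together with $E_\beta(\bar\beta-\beta)^2\le2/n$, this gives $\Pi(\bar\beta\notin[0,2\pi))\to0$. The total variation distance between $\Pi$ and $\Pi^*$ therefore tends to zero.

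**Step 3: Show that no estimator improves on $\bar\beta$ by more than $O(\eta^2)$.** Under $\Pi^*$, the posterior density of $z=\sqrt I(\beta-\bar\beta)$ is proportional to $\phi(z)\varpi(\bar\beta+z/\sqrt I)$ on the whole line. Factor $\varpi=\varpi_-\varpi_+$, where $\varpi_-$ contains the factors with $4^j\le\sqrt I$. We claim that for any differentiable $k$ with $|k|+|k'|\le Ce^{-z^2/4}$,

$$\int k(z)\,\varpi(\bar\beta+z/\sqrt I)\,dz=\varpi_-(\bar\beta)\Big\{\int k+O(\eta)\Big\}.\tag{8}$$

Let $p(z)=\varpi_-(\bar\beta+z/\sqrt I)/\varpi_-(\bar\beta)$. Summing a geometric series gives $|(\log p)'|\le3\eta$. Hence $|p-1|+|p'|\le C\eta(1+|z|)e^{3\eta|z|}$, and $\int kp=\int k+O(\eta)$.

If $j_0$ is the first index with $4^{j_0}>\sqrt I$, then

$$\varpi_+(\beta)-1=\sum_{j=j_0}^M\eta\cos(4^j\beta)\prod_{j_0\le i<j}\{1+\eta\cos(4^i\beta)\}.$$

The $j$-th term has frequencies of modulus at least $\frac23 4^j$. The absolute values of its Fourier coefficients sum to at most $\eta(3/2)^{j-j_0}$. So $\varpi_+-1$ has a primitive bounded by $C\eta4^{-j_0}$, and as a function of $z$ it has a primitive bounded by $C\eta$. Integration by parts gives

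$$\Big|\int kp\,(\varpi_+-1)\,dz\Big|\le C\eta\int|(kp)'|\le C\eta.$$

This proves (8).

Let $G(u)$ be the posterior mean of $g(u-z)$, which is the gain from reporting $\bar\beta+u/\sqrt I$. Apply (8) with $k(z)$ equal to $\phi(z)$, $g(u-z)\phi(z)$ and $g'(u-z)\phi(z)$. For small $\eta$, this gives $G(u)=\bar ge^{-u^2/4}+R(u)$, with $|R|+|R'|\le C\eta$ uniformly in $u$ and in the data. Thus

$$G(u)-G(0)\le-c(u^2\wedge1)+C\eta(|u|\wedge1),$$

and therefore

$$G(0)\le\bar g+C\eta,\qquad \sup_uG(u)\le G(0)+C\eta^2.\tag{9}$$

By Step 2, every estimator satisfies

$$\inf_\beta E_\beta\,g\big(\sqrt I(\tilde\beta_n-\beta)\big)\le E_\Pi\,g\big(\sqrt I(\bar\beta-\beta)\big)+C\eta^2+o(1),\tag{10}$$

where the $o(1)$ term does not depend on the estimator.

**Step 4: Compute the gain of $\bar\beta$.** Call a panel *long* if $L>x_r$. Reactive panels that are not long contain at most $ny_{r-1}=o_P(N)$ pairs in total. Given the sizes, their total score has variance at most twice their number of pairs. Deleting them therefore changes $\sqrt I(\bar\beta-\beta)=S_n/\sqrt I$ by $o_P(1)$, uniformly in $\beta$. We make this deletion whenever there is at most one long panel, and we condition on the sizes.

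If no reactive panel remains, $S_n/\sqrt I$ is standard normal and the gain is $\bar g$.

Suppose one remains, with $L$ pairs and $m=16^j$, and let $N^\circ\le N$ be the total number of remaining pairs. The information is $N^\circ$ on tails and $N^\circ+L-m$ on heads. Put $U=\sqrt m(\bar Z-\beta)$, so that $4^j\bar Z=4^j\beta+U$. Given $U$ and the coin, $S_n/\sqrt I$ is distributed as

$$W_a=\sqrt a\,U+\sqrt{1-a}\,U^*,\qquad a=m/I,$$

where $U^*$ is an independent standard normal variable. For fixed $a$, Gaussian integration gives

$$E[g(W_a)\sin U]=0,\qquad E[g(W_a)\cos U]=e^{-(1-a)/2}E[g(W_a)\cos(\sqrt a\,W_a)]=\bar g\,e^{-1/2+a/4}.$$

Summing over the two results of the coin, the gain at $\beta$ is $\bar g-\frac12\Delta\cos(4^j\beta)$, where

$$\Delta=\bar g\,e^{-1/2}\left\{\exp\Big(\frac m{4N^\circ}\Big)-\exp\Big(\frac m{4(N^\circ+L-m)}\Big)\right\}\ge c\Big(\frac LN\Big)^2.$$

The inequality uses $L/32<m\le L/2$. By (7), the prior-averaged gain is at most $\bar g$, and it equals $\bar g-\eta\Delta/4$ when $L\le y_r$.

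If there are two or more long panels, the prior-averaged gain given the sizes is at most $\bar g+C\eta$. This follows from (9) and the equality of laws in Step 2.

**Step 5: Bound the probabilities of these cases.** By (6),

$$P(N_{n-1}>x_r)\le\frac{(n-1)\nu(x_r)}{x_r}\le\frac{2q}\Lambda\le\frac12.$$

Consider the event that one panel has $x_r<L\le y_r$ and all the others together have at most $x_r$ pairs. Its probability is at least $np_r/4\ge q/4$, and on it $L/N\ge1/2$. The probability of two or more long panels is at most $n(n-1)p_r^2/2$, which is at most $q^2$ for large $r$.

**Step 6: Combine the bounds.** Steps 4 and 5 bound the right side of (10) by

$$\bar g-c_1q\eta+C_1q^2\eta+C_1\eta^2+o(1),$$

with absolute constants $c_1$ and $C_1$. Take $q=c_2\Lambda$ with $c_2=\min\{1/4,\,c_1/(2C_1)\}$, and take $\eta=c_3q$ with $c_3$ a sufficiently small absolute constant. The bound is then at most $\bar g-c_*\Lambda^2+o(1)$, which proves (4). ∎

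## E Proof of Coverage (Theorem 6)

**Step 1: Remove the nuisance terms.** By Assumption 2, $\Gamma_j\succeq c\tau_j\mathbb I$ for all $j$ with probability tending to one. For the proof, set $W_j=0$ whenever this inequality fails for $j$. Then $\|W_j\|^2\le C/(2^j\tau_j)$. The coefficient of $\psi_t$ in $\Psi_n$ is $\mathcal G_t$-measurable, and $\mathcal T_j\subseteq(\tau_j,2\tau_j]$.

The terms $r_t$ contribute at most

$$C\sum_j2^{-j/2}\sup_{h\ge n_J}h^{-1/2}\sum_{t\le h}\delta_t\gamma_t=o_P(1).$$

For the terms $u_t$, fix $x,y>0$. With probability tending to one, $\sum_{t\le2\tau_j}E[\|u_t\|^2\mid\mathcal R_t]\le y\tau_j$ for all $j$. Apply Lemma A(a) after the first $n_j$ panels, with $h=\tau_j$ and threshold $x2^{j/4}\sqrt{\tau_j}$, and sum over $j$. The $u_t$ contribute at most $Cx$, except with probability $Cy/x^2+o(1)$. Letting $y\to0$ and then $x\to0$ shows that their contribution is $o_P(1)$.

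**Step 2: Prove (a).** The terms $W_js_t1\{t\in\mathcal T_j\}$ are martingale differences. By Lemma 2, their conditional covariances sum to $\mathbb I-D+o_P(1)$. Their fourth moments sum to at most $C/n_J$.

Pad this array with zeros to a deterministic length that exceeds $N$ with probability tending to one. Then append $n$ increments $D^{1/2}\xi_i/\sqrt n$, with independent standard normal vectors $\xi_i$, whose sum represents $D^{1/2}\xi$. The martingale central limit theorem gives $\Psi_n(\beta)\Rightarrow\mathcal N(0,\mathbb I)$. By Theorem 1, $\beta$ meets the second constraint in $\mathcal C_n$ with probability tending to one.

**Step 3: Prove (b).** We have $\Psi_n(b)=\Psi_n(\beta)-H(b-\beta)$, where

$$H=\sum_jW_jV_j=O\big(U+2^{-1/2}\Gamma_1^{-1/2}V_1\Gamma_1^{-1/2}\big)\Gamma_1^{1/2}.$$

Since $U\succeq0$, this gives $\|H^{-1}\|\le C\sqrt{\tau_1}/\lambda_{\min}(V_1)$.

Each pair adds at most $C\mathbb I$ to $V_1$, so $|\mathcal T_1|\ge\min(\tau_0-\tau_1,\lfloor c\tau_1\rfloor)$. Assumption 2, applied to the panels after $n_1$, gives $\lambda_{\min}(V_1)\ge c|\mathcal T_1|$ with probability tending to one. By Lemma 1(a), $\tau_1$, $\tau_0-\tau_1$ and $N$ are all of order $b_n$. Hence $\|H^{-1}\|=O_P(N^{-1/2})$.

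**Step 4: Prove (c).** Fix $j$ and $\eta\in(0,1)$. By Lemmas 1(b) and 2, the first fraction $1-\eta$ of the panels in block $j$ meets both constraints defining $\mathcal T_j$, with probability tending to one. So $\mathcal T_j$ omits only $o_P(b_n)$ pairs of the block, and both $V_j$ and $\Gamma_j$ equal $2^{-j}B_n+o_P(b_n)$.

For all $j$, we have $\|W_jV_j\|\le C2^{-j/2}\sqrt N$ and $W_jV_jW_j'\preceq2^{-j}\mathbb I$, so these limits can be summed over $j$. We obtain $OU=2^{-1/2}\mathbb I+o_P(1)$, and hence $O=\mathbb I+o_P(1)$. It follows that

$$H=B_n^{1/2}+o_P(\sqrt{b_n}),\qquad D=o_P(1),\qquad W_j=B_n^{-1/2}+o_P(b_n^{-1/2})\ \text{ for fixed }j.$$

Now consider the martingale $\sum_jW_j\sum_{t\in\mathcal T_j}s_t-B_n^{-1/2}S_n$. For fixed $j_0$, blocks $j\le j_0$ contribute $o_P(1)$ to its conditional variance. The earlier pairs contribute at most $C2^{-j_0}+o_P(1)$. The stopping argument of Lemma A(a) shows that this martingale is $o_P(1)$. By Theorem 1, uniformly in $b$,

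$$\Psi_n(b)=\hat I_n^{1/2}(\hat\beta_n-b)+o_P\big(1+\sqrt{b_n}\,\|b-\hat\beta_n\|\big).$$

This gives both inclusions. The second constraint in $\mathcal C_n$ is inactive with probability tending to one, because the Wald ellipsoids have diameter $O_P(N^{-1/2})$. ∎
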